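# Min Pacing as a Dual Method, and Its Regret in Changing Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Min pacing enforces a budget and a return-on-spend (ROS) constraint by running one feedback loop for each and submitting the lower of their two bids. Balseiro et al. proposed it as a nearly decoupled substitute for the Lagrangian dual algorithm, and showed that both have the same regret rate in regular i.i.d. markets. We ask whether min pacing is itself a dual algorithm. It is, whenever the ROS step size $\alpha$ is at most the budget step size $\eta$. On every input it chooses the same multipliers as the dual algorithm with the entropy replaced by an explicit non-separable regularizer.

We then study $T$ truthful auctions whose distributions change arbitrarily. The benchmark is the best policy that meets both constraints in expectation in each round. For a per-round budget of $1/4$ and small step sizes $\alpha\le\eta$, the worst-case regret of min pacing is $\Theta(\min\{T,\,1/\alpha+\alpha\eta T^2\})$. It is therefore linear at the standard step size $T^{-1/2}$, where the dual algorithm has regret $O(\sqrt T)$. No pair of small step sizes beats order $T^{2/3}$. The gap can be closed without further coupling: at the standard step size, multiplying the ROS variable by $e^{-5/T}$ in each round gives regret $O(\sqrt T)$ in every such market, with ROS violation $O(\sqrt T\log T)$.

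## 1 Introduction

An advertiser who uses automated bidding typically specifies a budget and a target return on spend. The two constraints are often enforced by separate services, each adjusting a multiplier in response to its own constraint error. Balseiro et al. [BBF+23] study how much these services need to coordinate, and they recommend taking the minimum of the two bids when full coordination is impractical.

Their guarantee covers i.i.d. auctions under four regularity assumptions. They observe that the minimum bid does not maximize the Lagrangian at the services' variables, and they name the lack of a Lyapunov function as the main difficulty. This suggests a question. Is there another pair of dual variables, computed by neither service, for which min pacing is an ordinary dual method? The answer matters because dual methods have guarantees in changing markets, which is where pacing services operate.

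### 1.1 Pacing Services

The budget service keeps a variable $\mu$ and proposes the multiplier $1/\mu$. The ROS service keeps a variable $\lambda$ and proposes $1+1/\lambda$. Each variable is the exponential of a step size times the cumulative violation of its constraint.

*Dual-optimal pacing* merges the variables into the multiplier $(1+\lambda)/(\mu+\lambda)$. *Min pacing* uses the smaller proposal. We also consider *leaky min pacing*, in which the ROS service forgives a small fixed amount of violation per round.

### 1.2 Our Results

**An exact identity.** Dual-optimal pacing is dual averaging, also called follow-the-regularized-leader, with an entropic regularizer. For $\alpha\le\eta$, we show that min pacing is the same algorithm with one interaction term added to the regularizer (Theorem 3.1). The conjugate of the new regularizer is a global potential function for min pacing.

**Tight regret in changing markets.** We compare with the best policy that is feasible in expectation in every round. The identity gives upper bounds that do not depend on how fast the market changes, for $\alpha\le\eta\le1/10$ (Theorem 3.3). We prove a matching lower bound for all small step sizes (Theorem 3.4). Min pacing and dual-optimal pacing thus have different worst-case rates.

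**A decoupled repair.** A leak of $5\eta$ per round restores regret $O(\sqrt T)$. The ROS service needs to know only the step size of the budget service.

| Algorithm | Step sizes | Worst-case regret | ROS violation |
|---|---|---|---|
| Dual-optimal | $T^{-1/2}$ | $\Theta(\sqrt T)$ | $O(\sqrt T\log T)$ |
| Min | $T^{-1/2}$ | $\Theta(T)$ | $O(\sqrt T\log T)$ |
| Min | $T^{-2/3}$ | $\Theta(T^{2/3})$ | $O(T^{2/3}\log T)$ |
| Leaky min | $T^{-1/2}$ | $\Theta(\sqrt T)$ | $O(\sqrt T\log T)$ |

*Table 1. Regret against the per-round benchmark in truthful auctions. Upper bounds hold for every fixed per-round budget. Lower bounds are proved for per-round budget $1/4$.*

The identity and the regret upper bounds for min pacing do not cover $\alpha>\eta$. The analysis in [BBF+23] takes $\alpha=\eta$.

### 1.3 Related Work

Besides [BBF+23], the closest work is by Lucier et al. [LPSZ23]. They combine two additively updated multipliers by a minimum and use a per-round benchmark, following Gaitonde et al. [GLL+22]. Their regret bound grows with the path length of the benchmark multipliers and is $O(T^{7/8})$ in stationary markets. They note that it gives no meaningful guarantee when all bidders run their algorithm. Our bounds have no path-length term, and they apply to each bidder whatever algorithms the others run. On the other hand, [LPSZ23] satisfy the ROS constraint exactly, allow some non-truthful auctions and prove a welfare guarantee, and we do none of these.

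Our Lagrangian argument comes from Balseiro, Lu and Mirrokni [BLM23] and from Feng, Padmanabhan and Wang [FPW22], who analyze dual-optimal pacing on i.i.d. inputs. Stradi et al. [SCM+25] prove path-length-free bounds for dual methods against per-round benchmarks with packing constraints. Dual averaging is due to Nesterov [Nes09]. In a spirit similar to ours, [BLMS22] identify PID controllers with a variant of mirror descent. Damping a dual variable at a rate tied to the step size appears in [MJY12], and leaky integrators are standard in control.

The static fact that the best single multiplier is the smaller of the two binding multipliers appears in [BBF+23] and [YZK26]. Our identity concerns the whole trajectory. Against the stronger hindsight optimum, sublinear regret is impossible in adversarial markets [BG19] and computationally hard to attain for all bidders at once [YKK26].

## 2 The Setup

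In round $t=1,\dots,T$ the bidder faces an auction $\gamma_t=(v_t,x_t,p_t)$. The value is $v_t\in[0,1]$, and the allocation and payment rules $x_t,p_t$ map bids to $[0,1]$. Auctions are truthful: $x_t$ is nondecreasing and $p_t(b)=bx_t(b)-\int_0^bx_t$.

A bid $b_t$ yields value $w_t=v_tx_t(b_t)$ at cost $c_t=p_t(b_t)$. The budget is $\rho T$ with $\rho\in(0,1]$, and the *ROS violation* is $\sum_t(c_t-w_t)$.

Truthfulness implies that, for $\theta>0$, the bid $v_t/\theta$ maximizes $v_tx_t(b)-\theta p_t(b)$. So if $b_t=v_t/\theta$, and $(w^*,c^*)$ is the outcome of any other bid in the same auction, then
$$w_t-\theta c_t\ \ge\ w^*-\theta c^*,\qquad\text{and in particular}\qquad \theta c_t\le w_t. \tag{1}$$

**Markets and regret.** A *market* specifies the law $\mathcal P_t$ of $\gamma_t$ as an arbitrary function of the history before round $t$. Define
$$F_t=\sup\{\mathbb E[w^*]:\ \mathbb E[c^*]\le\rho,\ \ \mathbb E[c^*]\le\mathbb E[w^*]\}.$$
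The supremum is over randomized bidding rules that may depend on all of $\gamma_t$, and expectations are under $\mathcal P_t$. We call the rules in this set *feasible*. The regret is
$$\mathsf{Regret}=\mathbb E\sum_{t=1}^T(F_t-w_t).$$

In an i.i.d. market, $TF_1$ is at least the expected hindsight optimum, because using the optimum's bid from a uniformly random round defines a feasible rule. Our upper bounds therefore also bound the regret of [BBF+23].

A market has *margin* $\kappa\in(0,1]$ if in every round some feasible rule has $\mathbb E[w^*-c^*]\ge\kappa$.

### 2.1 The Bidding Algorithms

Fix step sizes $\alpha,\eta>0$ and a leak $\sigma\ge0$. The services track the *debts* $q_t=(q_t^B,q_t^R)$, where $q_1=0$ and
$$q_{t+1}=q_t+(c_t-\rho,\ c_t-w_t-\sigma).$$
They set $\mu_t=\exp(\eta q_t^B)$ and $\lambda_t=\exp(\alpha q_t^R)$. Write $\nu_t=\lambda_t/(1+\lambda_t)$. The bid is $v_t/\theta_t$, where $\theta_t$ depends on the algorithm.

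- **Dual-optimal pacing:** $\theta_t=(\mu_t+\lambda_t)/(1+\lambda_t)$ and $\sigma=0$.
- **Min pacing:** $\theta_t=\max\{\mu_t,\nu_t\}$ and $\sigma=0$.
- **Leaky min pacing:** $\theta_t=\max\{\mu_t,\nu_t\}$ and $\sigma=5\eta$.

Once less than one unit of budget remains, each algorithm bids zero forever, so the budget always holds. In [BBF+23] bids are instead capped by the remaining budget; Remark D.2 shows that the linear lower bound also holds with that cap.

Let $\tau$ be the number of rounds played before stopping. The event $\{t\le\tau\}$ is determined before round $t$, and
$$\tau<T\quad\Longrightarrow\quad q^B_{\tau+1}>\rho(T-\tau)-1. \tag{2}$$

## 3 Theoretical Analysis of the Bidding Algorithms

Given a regularizer $h$ on $\mathbb R_+^2$, dual averaging selects the dual variables
$$(m_t,\ell_t)=\operatorname*{argmax}_{m,\ell\ge0}\ \{mq_t^B+\ell q_t^R-h(m,\ell)\}. \tag{3}$$
It then maximizes the Lagrangian $(1+\ell_t)w-(m_t+\ell_t)c$ by bidding with $\theta_t=(m_t+\ell_t)/(1+\ell_t)$. Dual-optimal pacing uses the regularizer
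$$h_{\rm ent}(m,\ell)=\frac{m\log m-m}{\eta}+\frac{\ell\log\ell-\ell}{\alpha},$$
where $0\log0=0$. Our first theorem gives the regularizer of min pacing.

**Theorem 3.1.** *Let $0<\alpha\le\eta$ and*
$$h(m,\ell)=h_{\rm ent}(m,\ell)+\frac{(m+\ell)\log(m+\ell)-m\log m-\ell\log\ell-m\log(1+\ell)}{\eta}.$$
*Then $h$ is strictly convex on $\mathbb R^2_+$. For every $q\in\mathbb R^2$, problem (3) has a unique maximizer $(m,\ell)$. With $\mu=\exp(\eta q^B)$ and $\lambda=\exp(\alpha q^R)$, it satisfies*
$$\frac{1+\ell}{m+\ell}=\min\Big\{\frac1\mu,\ 1+\frac1\lambda\Big\},$$
*and the optimal value is*
$$\Phi(q)=\frac{\ell}{\alpha}+\frac{m}{\eta(1+\ell)}.$$
*Hence min pacing and dual averaging with regularizer $h$ choose the same multipliers on every input.*

The interaction term vanishes on both axes, so $h$ reduces to the usual entropy when one constraint is dropped. The proof is in Appendix A.

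The constraint guarantees follow as in [BBF+23]; Appendix B gives the short proof. Throughout, let
$$S=\frac{\log(e/\rho)}{\rho\eta}.$$

**Proposition 3.2.** *Let $\alpha,\eta\le1/10$. On every input, all three algorithms have ROS violation at most $\sigma T+\alpha^{-1}\log(1+2\alpha T)$. For both versions of min pacing, $\mu_t\le e^\eta/\rho$ and $T-\tau\le S$.*

We next bound the regret.

**Theorem 3.3.** *Let $0<\alpha\le\eta\le1/10$. There is an absolute constant $C$ such that the following hold.*

*(a) In every market, min pacing has $\mathsf{Regret}\le S+C(1/\alpha+\alpha\eta T^2)$.*

*(b) In every market, leaky min pacing has $\mathsf{Regret}\le S+2/\alpha+5\eta T$.*

*(c) In every market with margin $\kappa$, min pacing has $\mathsf{Regret}\le S+2/\alpha+10\eta T/\kappa$.*

The proof, in Appendix C, uses $\Phi$ as a potential. Each round contributes a second-order error of at most $5\eta(1+\ell_t)$. The variable $\ell_t$ can reach order $\alpha T$, which produces the term $\alpha\eta T^2$. A leak or a margin cancels the part of the error that is proportional to $\ell_t$.

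The single-crossing assumption of [BBF+23] gives a positive margin, since any small enough positive multiplier leaves slack in both constraints. So (c) recovers their $O(\sqrt T)$ rate.

The term $\alpha\eta T^2$ is real.

**Theorem 3.4.** *There is an absolute constant $\delta>0$ such that the following holds for $\rho=1/4$, every $T$, and all $\alpha,\eta\in(0,\delta]$. On some deterministic sequence of truthful auctions, min pacing has*
$$\mathsf{Regret}\ \ge\ \delta\min\Big\{T,\ \frac1\alpha+\frac1\eta+\alpha\eta T^2\Big\}.$$

By the AM–GM inequality, the right side is at least $\delta T^{2/3}$. Theorem 3.3(a) attains this order with $\alpha=\eta=T^{-2/3}$. For $\alpha=\eta=T^{-1/2}$, the right side is $\delta T$.

The construction, in Appendix D, has three main steps.

1. *Charge.* Raise $\lambda$ to a large value. The bidder gains about $\lambda$ units of value per unit of ROS debt.
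2. *Pump.* Let the budget service oscillate around multiplier one with amplitude of order $\eta$. The bidder buys slightly overpriced inventory and acquires ROS debt at a rate of order $\eta$, with no gain over the benchmark.
3. *Discharge.* Make the bidder repay all its debt, forgoing about $\lambda$ units of value per unit.

The first and third steps cancel, except for the debt created in the second. Dual-optimal pacing escapes because its formula damps oscillations of $\mu$ by the factor $1/(1+\lambda)$. The following adaptation of the analysis in [FPW22] is proved in Appendix E.

**Proposition 3.5.** *Let $\alpha,\eta\le1/10$. In every market, dual-optimal pacing has*
$$\mathsf{Regret}\le S+1/\eta+2/\alpha+(\eta/\rho+4\alpha)T.$$

No algorithm that respects the budget beats order $\sqrt T$. Take $\rho=1/4$. In each round, independently with probability $1/2$, offer value $1/2$ at price $1/2$, and otherwise offer nothing. Then $F_t=1/4$. The expected value collected is at most $\mathbb E\min\{Z/2,T/4\}=T/4-\Omega(\sqrt T)$, where $Z\sim\mathrm{Bin}(T,1/2)$. This completes Table 1.

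## A Proof of Theorem 3.1

Put $n=1+\ell$ and $\theta=(m+\ell)/n$. Then $h=h_0/\eta+\psi$, where
$$h_0=n(\theta\log\theta-\theta)+\ell\log(1+\ell),\qquad \psi=\Big(\frac1\alpha-\frac1\eta\Big)(\ell\log\ell-\ell). \tag{4}$$

**Convexity.** The function $\psi$ is convex because $\alpha\le\eta$. The first term of $h_0$ is the perspective of a convex function, composed with an affine map, so it is convex. It is strictly convex in $m$ for fixed $\ell$. The second term is strictly convex in $\ell$. Hence $h$ is strictly convex.

**Existence.** Since $m=n\theta-\ell$, the objective in (3) equals
$$n\Big[\theta q^B-\frac{\theta\log\theta-\theta}{\eta}\Big]+\ell(q^R-q^B)-\frac{\ell\log(1+\ell)}{\eta}-\psi .$$
The bracket is at most $\mu/\eta$, and $\psi$ is bounded below. So the objective tends to $-\infty$ as $\ell\to\infty$, uniformly in $m$. It also tends to $-\infty$ as $m\to\infty$ with $\ell$ bounded. A unique maximizer therefore exists. It is not the origin, because $h(m,0)$ has slope $-\infty$ at $m=0$.

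**The multiplier.** We have
$$\partial_mh=\frac{\log\theta}{\eta}\quad(m+\ell>0),\qquad
\partial_\ell h=\frac1\eta\Big(\log(m+\ell)-\frac m{1+\ell}\Big)+\Big(\frac1\alpha-\frac1\eta\Big)\log\ell\quad(\ell>0).$$
A point $(0,\ell)$ with $\ell>0$ is optimal exactly when $q^R=\partial_\ell h$ and $q^B\le\partial_mh$ there. These conditions read $\ell=\lambda$ and $\mu\le\nu$, where $\nu=\lambda/(1+\lambda)$.

If $\mu\le\nu$, the maximizer is thus $(0,\lambda)$, and $\theta=\nu$. If $\mu>\nu$, the maximizer must have $m>0$, and stationarity in $m$ gives $\theta=\mu$. In both cases $\theta=\max\{\mu,\nu\}$.

**The value.** By complementary slackness, $\Phi=m\,\partial_mh+\ell\,\partial_\ell h-h$, where a term with a zero coordinate is omitted. This expression equals $\ell+m/(1+\ell)$ for $h_0$, and it equals $\ell$ for $\ell\log\ell-\ell$. Combining the two according to (4) gives the formula. ∎

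We record two consequences:
$$\Phi(q)\ge\ell/\alpha\ge0,\qquad \Phi(0)\le2/\alpha. \tag{5}$$
For the second, note that $q=0$ gives $\theta=1$ and hence $m=1$. Since $\partial_\ell h(1,\ell)>0$ for $\ell\ge1$, the maximizer has $\ell<1$. So $\Phi(0)\le1/\alpha+1/\eta$.

## B Proof of Proposition 3.2

All three algorithms have $\theta_t\ge\nu_t$. By (1),
$$c_t-w_t\le(1-\theta_t)c_t\le\frac1{1+\lambda_t}. \tag{6}$$
Since $e^z\le1+2z$ on $[0,1]$, it follows that $\lambda_{t+1}\le\lambda_t+2\alpha$. Therefore $q^R_{\tau+1}\le\alpha^{-1}\log(1+2\alpha T)$. The rounds after $\tau$ cost nothing, so the ROS bound follows.

Now consider either version of min pacing. If $\mu_t\ge1/\rho$, then (1) gives $c_t\le\rho$, and $\mu$ does not increase. Otherwise it increases by a factor of at most $e^\eta$. As $\mu_1=1$, induction gives $\mu_t\le e^\eta/\rho$. Thus $q^B_{\tau+1}\le1+\eta^{-1}\log(1/\rho)$. By (2),
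$$T-\tau\le\frac{2+\eta^{-1}\log(1/\rho)}{\rho}\le S.\qquad∎$$

## C Proof of the Regret Upper Bounds

Write $\Phi_t=\Phi(q_t)$, and let $(m_t,\ell_t)$ solve (3) for the regularizer of Theorem 3.1.

### Step 1: Drift of the Potential

**Lemma C.1.** *Let $\alpha\le\eta\le1/10$ and $\sigma\in[0,1/2]$, and suppose $\theta_t=\max\{\mu_t,\nu_t\}$. For every $t\le\tau$,*
$$\Phi_{t+1}-\Phi_t\le m_t(c_t-\rho)+\ell_t(c_t-w_t-\sigma)+5\eta(1+\ell_t).$$

*Proof.* Let $d=(m_t,\ell_t)$, $d'=(m_{t+1},\ell_{t+1})$ and $\Delta=q_{t+1}-q_t$. Let $(n,\theta)$ and $(n',\theta')$ be the coordinates of $d$ and $d'$ from Appendix A. Theorem 3.1 gives $\theta=\theta_t$.

The function $h_0$ is differentiable at $d$, since $d\ne0$. Optimality of $d$ along the segment to $d'$, together with convexity of $\psi$, gives
$$\langle q_t-\nabla h_0(d)/\eta,\ d'-d\rangle\le\psi(d')-\psi(d).$$
Let $D$ be the Bregman divergence of $h_0$. The last inequality says that $\langle q_t,d'\rangle-h(d')\le\Phi_t-D(d',d)/\eta$. Consequently
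$$\Phi_{t+1}-\Phi_t\le\langle\Delta,d\rangle+R,\qquad R=\langle\Delta,d'-d\rangle-D(d',d)/\eta .$$
It remains to show that $R\le5\eta n$.

Write $h_0=n(\theta\log\theta-\theta)+n\log n-\log n$, and let $K(y',y)=y'\log(y'/y)-y'+y$. The first two terms have Bregman divergences $n'K(\theta',\theta)$ and $K(n',n)$. The third term is convex. Hence
$$D(d',d)\ge n'K(\theta',\theta)+K(n',n).$$
Using $m=n\theta-n+1$ and $\ell=n-1$, we also have
$$\langle\Delta,d'-d\rangle=n'(\theta'-\theta)\Delta^B+(n'-n)\xi,\qquad \xi=\theta c_t-w_t+(1-\theta)\rho-\sigma .$$

Let $\varphi(z)=e^z-1-z$. Maximizing over $y'\ge0$ shows that, for $y>0$ and real $u$,
$$(y'-y)u-K(y',y)/\eta\le y\varphi(\eta u)/\eta .$$
Apply this first to $\theta'$ and then to $n'$. With $\chi=\theta\varphi(\eta\Delta^B)/\eta$, we get
$$R\le n\chi+(n'-n)(\xi+\chi)-K(n',n)/\eta\le n\big[\chi+\varphi(\eta(\xi+\chi))/\eta\big].$$

By (1) and Appendix B, $\theta c_t\le w_t\le1$ and $\theta\rho\le e^\eta\le1.11$. So $\theta|\Delta^B|\le1.11$, and also $|\Delta^B|\le1$. Recall that $\varphi(z)\le z^2$ for $z\le1$, and $\varphi(z)\le z^2/2$ for $z\le0$. It follows that
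$$0\le\chi\le1.11\eta,\qquad -2.61\le\xi+\chi\le1.12 .$$
Therefore $R\le n\eta\,(1.11+2.61^2/2)\le5\eta n$. ∎

### Step 2: Comparison with the Benchmark

By Theorem 3.1, $\theta_t=(m_t+\ell_t)/(1+\ell_t)$. Multiplying (1) by $1+\ell_t$ gives, for any alternative outcome $(w^*,c^*)$,
$$m_tc_t+\ell_t(c_t-w_t)\le w_t-w^*+m_tc^*+\ell_t(c^*-w^*).$$
Together with Lemma C.1, this yields the pathwise inequality
$$w^*-w_t\le\Phi_t-\Phi_{t+1}+5\eta+m_t(c^*-\rho)+\ell_t(c^*-w^*+5\eta-\sigma). \tag{7}$$

Condition on the history before round $t$, which determines $m_t,\ell_t\ge0$. Take expectations in (7) for a feasible rule, and then take the supremum over feasible rules. Sum over $t\le\tau$, and bound the regret of each later round by one. By (5) and Proposition 3.2,
$$\mathsf{Regret}\le S+\frac2\alpha+5\eta T+(5\eta-\sigma)\,\mathbb E\sum_{t\le\tau}\ell_t. \tag{8}$$

### Step 3: The Three Bounds

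**Part (b)** is (8) with $\sigma=5\eta$.

**Part (a).** If $\alpha\eta T\ge1$, then $\mathsf{Regret}\le T\le\alpha\eta T^2$. Assume $\alpha\eta T<1$. Apply (7) to the zero bid and use $\ell_t\le\alpha\Phi_t$ to get
$$\Phi_{t+1}\le\Phi_t+1+5\eta+5\eta\ell_t\le(1+5\alpha\eta)\Phi_t+3/2 .$$
Thus $\ell_t\le\alpha\Phi_t\le e^5(2+3\alpha T/2)$ for all $t\le\tau$. Substituting in (8) gives
$$\mathsf{Regret}\le S+O(1/\alpha+\eta T+\alpha\eta T^2).$$
Finally, $2\eta T\le2\sqrt\eta\,T\le1/\alpha+\alpha\eta T^2$.

**Part (c).** The bound is trivial if $5\eta>\kappa$. Otherwise, take any feasible rule and replace it, with probability $5\eta/\kappa$, by the rule that witnesses the margin. The mixture is feasible, loses at most $5\eta/\kappa$ in value, and has $\mathbb E[c^*-w^*]\le-5\eta$. The last two terms of (7) then have nonpositive expectation. Summing as before gives $\mathsf{Regret}\le S+2/\alpha+5\eta T+5\eta T/\kappa$, and $\kappa\le1$ finishes the proof. ∎

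## D Proof of the Regret Lower Bound

Let $\rho=1/4$, $\alpha,\eta\le1/10$ and $M=\max\{1/\alpha,1/\eta\}$. All auctions have $v_t=1$. An auction consists of a *free value* $u\ge0$ and at most two *lots*, where lot $i$ has price $\pi_i$ and efficiency $r_i$:
$$x(b)=u+\sum_i\pi_ir_i\mathbf 1\{b\ge1/r_i\},\qquad p(b)=\sum_i\pi_i\mathbf 1\{b\ge1/r_i\}.$$
For a *strict* lot, the indicator is $\mathbf 1\{b>1/r_i\}$ instead. These auctions are truthful. Min pacing buys an ordinary lot exactly when $r_i\ge\theta_t$, and a strict lot exactly when $r_i>\theta_t$.

The free value is zero unless stated otherwise. An *empty* auction has no lots and no free value. It causes no regret, leaves $\lambda$ unchanged and multiplies $\mu$ by $e^{-\eta/4}$.

The algorithm is deterministic, so choosing auctions from its current state defines a fixed sequence. We analyze the run without the stopping rule. On a fixed sequence, stopping can only reduce the value collected.

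### Step 1: The Cost of a Small Step Size

For $\min\{T,\lfloor M\rfloor\}$ rounds, offer free value $1/4$ and a lot of price $1/4$ and efficiency $1/4$. Then use empty auctions. Buying the lot is feasible.

While the algorithm declines the lot, $\mu_t=e^{-\eta(t-1)/4}$ and $\lambda_t=e^{-\alpha(t-1)/4}$. For $t\le M$, one of these exceeds $3/4$, so $\theta_t>3/7$ and the algorithm declines again. Each such round has regret $1/16$. Hence
$$\mathsf{Regret}\ge\min\{T,M\}/32. \tag{9}$$

### Step 2: One Cycle

Call a state a *base state* if $\mu\in[1/6,1/3]$ and $\lambda\in[1/2,1]$. In a base state, $\mu\le1/3\le\nu\le1/2$.

**Lemma D.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $M\le H\le1/(\alpha\eta)$. From any base state, some sequence of at most $C_0H$ auctions ends in a base state and causes regret at least $\alpha\eta H^2/72-C_0M$.*

*Proof.* Put $\Lambda=\alpha H\in[1,1/\eta]$ and $r=e^{-\eta/8}$. Then $\eta/9\le1-r\le\eta/8$. Let $\lambda^{(0)}$ be the initial value of $\lambda$. We repeatedly use $\lambda(1-\nu)=\nu$ and $F_t\ge0$.

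*Phase 1 (charge).* While $\lambda_t<\Lambda$, offer a lot of price $1/4$ and efficiency $\nu_t$. Here $\theta_t=\nu_t$, so the lot is bought and $\mu$ does not change. Also
$$\lambda_{t+1}=\lambda_te^{\alpha(1-\nu_t)/4}\ge\lambda_t+\alpha\nu_t/4=\lambda_t+\alpha w_t .$$
Each round raises $\lambda$ by an amount between $\alpha/12$ and $2\alpha$. The phase therefore ends within $12H+1$ rounds, at some $\lambda^{(1)}\in[\Lambda,2\Lambda]$. Its regret is at least $-(\lambda^{(1)}-\lambda^{(0)})/\alpha$.

*Phase 2 (lift).* Offer lots of efficiency one and price $1/2$, one per round, until $\mu=r$. Choose the last price in $(1/4,1/2]$ so that $\mu$ lands exactly on $r$. These lots are bought because $\theta_t<1$, and they leave $\lambda$ unchanged. The phase has $O(M)$ rounds, so its regret is at least $-O(M)$.

*Phase 3 (pump).* For $2\lfloor H\rfloor$ rounds, offer two lots of price $1/4$, with efficiencies $1$ and $r$. Bidding one buys only the first lot and is feasible, so $F_t\ge1/4$.

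As long as $\lambda_t\le3\Lambda$, we have $\nu_t\le1-\eta/4\le r$, and the algorithm alternates between two steps:

- At $\mu=r$ it buys both lots, and $\mu$ becomes $1/r>1$.
- At $\mu=1/r$ it buys nothing, and $\mu$ returns to $r$.

Each pair of rounds yields value $(1+r)/4\le1/2$, so the regret of this phase is nonnegative.

Each pair also multiplies $\lambda$ by $e^{\alpha(1-r)/4}$. There are at most $1/(\alpha\eta)$ pairs, so the total factor is at most $e^{1/32}$. Thus $\lambda_t\le3\Lambda$ does hold throughout. The final value $\lambda^{(2)}$ satisfies
$$\frac{\lambda^{(2)}-\lambda^{(1)}}{\alpha}\ge\frac{\Lambda\lfloor H\rfloor\eta}{36}\ge\frac{\alpha\eta H^2}{72}. \tag{10}$$

*Phase 4 (discharge).* While $\lambda_t>1$, offer free value $(1-\nu_t)/4$ and a strict lot of price $1/4$ and efficiency $\nu_t$. The algorithm declines the lot because $\theta_t\ge\nu_t$. Bidding three buys it and yields value $1/4$ at cost $1/4$. So the regret of the round is at least $\nu_t/4$.

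Since $\lambda_{t+1}=\lambda_te^{-\alpha(1-\nu_t)/4}$, we have
$$\alpha\nu_t/8\le\lambda_t-\lambda_{t+1}\le\alpha\nu_t/4 .$$
The phase therefore lasts $N\le48H+1$ rounds and ends at some $\lambda^{(3)}\in[1/2,1]$. Its regret is at least $(\lambda^{(2)}-\lambda^{(3)})/\alpha$.

*Phase 5 (reset).* Now $\mu=re^{-\eta N/4}$. If $\mu\ge1/6$, then $O(M)$ empty auctions reach a base state.

Otherwise, let $j\le N$ be the least integer with $\mu e^{j\eta/2}\ge1/6$. For $2j$ rounds, offer a lot of price $1/2$ and efficiency $\theta_t$, which is bought. Choose the free value so that $w_t=3/4$ in the first $j$ rounds and $w_t=1/4$ in the last $j$.

Then $\mu$ grows by the factor $e^{\eta/4}$ per round and ends in $[1/6,1/3]$. Meanwhile $\lambda$ shrinks by the factor $e^{-\alpha/4}$ for $j$ rounds and then climbs back to $\lambda^{(3)}$. In particular $\theta_t\le1/2$, so the free value $w_t-\theta_t/2$ is nonnegative.

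The zero bid collects the free value, so each round has regret at least $-\theta_t/2\ge-(\mu_t+\lambda_t)/2$. These are geometric sums, and their total is at least $-O(M)$.

The five phases last $O(H)$ rounds. Their total regret is at least
$$\frac{\lambda^{(2)}-\lambda^{(1)}}{\alpha}-\frac{\lambda^{(3)}-\lambda^{(0)}}{\alpha}-O(M).$$
The lemma follows from (10) and $\lambda^{(3)}-\lambda^{(0)}\le1/2$. ∎

### Step 3: Repeating the Cycle

Let $C_1=576C_0^3$. If $\min\{T,\alpha\eta T^2\}<C_1M$, then
$$\min\{T,\,1/\alpha+1/\eta+\alpha\eta T^2\}\le(C_1+2)\min\{T,M\},$$
and (9) proves the theorem.

Assume instead that $\min\{T,\alpha\eta T^2\}\ge C_1M$. Take $\delta\le1/(144C_0)$ and set
$$H=\min\Big\{\frac{T}{2C_0},\ \frac1{\alpha\eta}\Big\}.$$
Since $1/(\alpha\eta)=M/\max\{\alpha,\eta\}$, we have $H\ge M$ and $\alpha\eta H^2\ge144C_0M$. By Lemma D.1, each cycle has regret at least $\alpha\eta H^2/144$.

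At most $6M\le T/2$ empty auctions lead from the initial state to a base state. Then run $\lfloor T/(2C_0H)\rfloor\ge T/(4C_0H)$ cycles, and fill the remaining rounds with empty auctions. This gives
$$\mathsf{Regret}\ge\frac{\alpha\eta HT}{576C_0}\ge\frac{\min\{T,\alpha\eta T^2\}}{1152C_0^2}.$$
In this case $1/\alpha+1/\eta\le\alpha\eta T^2$, so the theorem follows for a small enough $\delta$. ∎

**Remark D.2.** For $\alpha=\eta=T^{-1/2}$ and large $T$, one pass through Phases 1–4 already gives linear regret. The accounting above then holds against a feasible policy that changes its multiplier only twice: it bids $1/2$ through Phase 2, bids $1$ in Phase 3 and bids $3$ afterwards. The algorithm's own bids never exceed three. After enlarging $C_0$, it spends at most half its budget. Capping bids by the remaining budget, as in [BBF+23], therefore changes nothing.

## E Analysis of Dual-Optimal Pacing

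The bound of Proposition 3.5 is trivial if $\eta>\rho$, so assume $\eta\le\rho$. Write $\Delta=(c_t-\rho,\ c_t-w_t)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\frac{\mu_{t+1}-\mu_t}{\eta}\le\mu_t\Delta^B+\eta\mu_t,$$
$$\frac{\lambda_{t+1}-\lambda_t}{\alpha}\le\lambda_t\Delta^R+\alpha\lambda_t(\Delta^R)^2\le(1-\alpha)\lambda_t\Delta^R+2\alpha .$$
The last inequality uses $(\Delta^R)^2\le-\Delta^R$ when $\Delta^R\le0$. When $\Delta^R>0$, it uses $\lambda_t\Delta^R\le1$, which follows from (6).

Let $\Psi_t=\mu_t/\eta+\lambda_t/(\alpha(1-\alpha))$. Combining these estimates with (1), as in Step 2 of Appendix C, gives
$$w^*-w_t\le\Psi_t-\Psi_{t+1}+4\alpha+\mu_t(c^*-\rho+\eta)+\lambda_t(c^*-w^*).$$

Replace any feasible rule by the zero bid with probability $\eta/\rho$. This loses at most $\eta/\rho$ in value, and it makes the last two terms nonpositive in expectation. Summing over $t\le\tau$ gives
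$$\mathsf{Regret}\le\frac1\eta+\frac2\alpha+\Big(\frac\eta\rho+4\alpha\Big)T+\mathbb E\Big[T-\tau-\frac{\mu_{\tau+1}}{\eta}\Big].$$

If $\tau=T$, the last bracket is negative. Otherwise, $e^z\ge1+z$ and (2) give
$$\rho\mu_{\tau+1}\ge1+\eta q^B_{\tau+1}-\log(1/\rho)\ge\eta\rho(T-\tau)-\log(1/\rho),$$
so the bracket is at most $S$. ∎
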